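# Second Order Asymptotics of Bayes Tests for Arbitrary Priors on Densities Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract**

For smooth parametric families, Clarke and Barron showed that the log Bayes factor has chi-square fluctuations about the Kullback–Leibler number $D$ between the true distribution and the Bayes mixture. They deduced that the best average probability of type 2 error is $e^{-D}$, up to a constant factor. We determine what remains of these results when the family and the prior are arbitrary, except that each density is at least $\varepsilon$ times the true one.

As $\varepsilon D\to\infty$, the possible limit laws on the scale $\sqrt{2D/\varepsilon}$ are exactly the mean zero images of the standard normal law under nondecreasing maps with Lipschitz constant at most one. This gives the exact range of the second order term in Stein's lemma. Our examples for general maps let $\varepsilon$ tend to zero. For each fixed $\varepsilon$, a single prior produces every concave map along some sequence of sample sizes, and attains our lower bound on the type 2 error at every level.

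## 1. Introduction

The Kullback–Leibler number is the mean of a log density ratio. Its use in testing and coding depends on how closely the ratio follows its mean.

Let $X_1,\dots,X_n$ be independent with distribution $P$, and let $M_n=\int P_\theta^n\,W(d\theta)$ be the mixture with respect to a prior $W$. Write

$$F=\log\frac{p(X^n)}{m(X^n)},\qquad D=EF=D(P^n\|M_n).$$

Let $\beta(\alpha)$ be the least probability of type 2 error, averaged over the prior, among level $\alpha$ tests of $P$. Clarke and Barron [6, Theorem 4.1 and Proposition 3.C] treated smooth $d$-dimensional families with a continuous positive prior density. They proved that $2(D-F)$ tends in law to $\chi^2_d-d$, and that

$$-\log\beta(\alpha)=D+O(1).$$

This extends Stein's lemma, see Chernoff [5], to a composite alternative. The quantities $F$, $D$ and $\beta$ are defined for every prior. We ask which laws can replace the chi-square, and how far $-\log\beta$ can be from $D$.

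Our only condition on the model is that $p_\theta\ge\varepsilon p$ for all $\theta$. Put $s=\sqrt{2D/\varepsilon}$, and let $Z$ be standard normal. We show that along any sequence of problems with $\varepsilon D\to\infty$, every limit law of $(F-D)/s$ is the law of

$$h(Z),\qquad\text{where } 0\le h'\le1 \text{ and } Eh(Z)=0. \tag{1}$$

Conversely, every law (1) occurs along some such sequence with $\varepsilon\to0$. With $z_\alpha$ the $\alpha$ quantile of $Z$, it follows that

$$-E(Z-z_\alpha)_+-o(1)\ \le\ \frac{-\log\beta(\alpha)-D}{\sqrt{2D/\varepsilon}}\ \le\ E(z_\alpha-Z)_++o(1), \tag{2}$$

and that neither constant can be improved. The constant on the right, which bounds the error of every test from below, is best possible even for a fixed $\varepsilon$ and a fixed prior. Neither the sample size nor a dimension appears in (1) or (2).

For a fixed simple alternative the limit is normal, and the second order term is due to Strassen [15]. Han and Nomura [9] study mixed hypotheses on the scales $n$ and $\sqrt n$. Liu, van Handel and Verdú [12] obtain converses with error $O(\sqrt n)$ under bounded density ratios. These scales are too coarse when the prior accumulates at $P$, since $D$ may then be much smaller than $\sqrt n$.

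The closest results known to us concern Gaussian location models, where $F$ is a concave function of a normal vector. There, a convexity theorem of Chen [4] yields $\operatorname{Var}F\le2D$. Schertzer [14] uses this inequality for spin glasses. Also, Ehrhard's inequality [8] shows that $F$ has the law of a concave function of $Z$, a fact exploited by Paouris and Valettas [13]. These arguments use the linear structure of Gaussian space. Our examples show that for general independent observations the concavity is in fact lost, and only a Lipschitz bound survives.

Section 2 fixes notation, and section 3 gives the consequences for testing and coding. The main theorem is stated in section 4. Section 5 states three propositions, from which the theorem is derived in section 6. The propositions are proved in the appendices.

The upper bounds come from comparing two martingales, one under $P$ and one under $P_\theta$. To pass from this comparison to (1) we adapt the inductive proof of Gaussian isoperimetry of Bobkov [2], and its martingale form due to Barthe and Maurey [1]. The examples use the limited independence of random polynomials, as in Joffe [11], and random sampling from a prior, as in Han and Verdú [10] and Chatterjee and Diaconis [3]. Their two-level arrangement was suggested by Derrida's generalized random energy model [7].

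## 2. Notation

A *problem* consists of a sample size $n$, a density $p$, a jointly measurable family of densities $p_\theta(x)$, a prior $W$ on an arbitrary parameter space, and a number $\varepsilon\in(0,1)$. Densities are taken with respect to a common sigma finite measure. In a sequence of problems all these objects, and the sample space, may vary. We omit the index of the sequence.

Logarithms are natural, and $E$ refers to $P^n$ unless otherwise indicated. Where $p(x^n)>0$, put

$$L=\frac{m(x^n)}{p(x^n)}=\int\prod_{i=1}^n\frac{p_\theta(x_i)}{p(x_i)}\,W(d\theta),\qquad G=\log L,\qquad F=-G.$$

As above, $D=EF$ and $s=\sqrt{2D/\varepsilon}$. Tests may be randomized.

The standard normal density and distribution function are $\phi$ and $\Phi$. The function $I=\phi\circ\Phi^{-1}$ satisfies $I(1-u)=I(u)$ and $II''=-1$. Also $I(u)^2\le u(1-u)$, since $I(u)$ is the covariance of $Z$ with an indicator of mean $u$.

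Let $\mathcal H$ be the class of nondecreasing functions $h$ with Lipschitz constant at most one and $Eh(Z)=0$. Put

$$c_+(\alpha)=E(z_\alpha-Z)_+=\phi(z_\alpha)+\alpha z_\alpha,\qquad c_-(\alpha)=E(Z-z_\alpha)_+=\phi(z_\alpha)-(1-\alpha)z_\alpha .$$

For a function $U$ of the sample, $U_i(x)$ denotes $E[U\mid X^{i-1},X_i=x]$. When $i$ is understood, $X^{(x)}$ is the sample with $X_i$ replaced by $x$. The variable $X_i'$ is an independent copy of $X_i$.

## 3. Applications

The two assumptions of section 4 are that $p_\theta\ge\varepsilon p$ and that $\varepsilon D\to\infty$.

### A. *Hypothesis Testing.*

**Proposition 3.A:** Under assumptions 1 and 2, for each $\alpha\in(0,1)$, all limit points of

$$\frac{-\log\beta(\alpha)-D}{s}$$

lie in $[-c_-(\alpha),c_+(\alpha)]$. Every point of this interval is the limit along some such sequence with $\varepsilon\to0$. For each fixed $\varepsilon$ there is one prior, satisfying both assumptions as $n\to\infty$, for which the limit superior equals $c_+(\alpha)$ for every $\alpha$.

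**Proof:** We use two standard inequalities, which also underlie Proposition 3.C of [6]. If $P^n(F<q)\le\alpha$, the test which accepts $P$ when $F\ge q$ shows that $\beta(\alpha)\le e^{-q}$. On the other hand, a level $\alpha$ test with acceptance probability $a(x^n)$ has average type 2 error at least

$$E[ae^{-F}]\ge e^{-q}\,[P^n(F\le q)-\alpha].$$

Suppose $(F-A)/B\to h(Z)$ in law, where $A$ and $B$ are nonrandom, $B\to\infty$, and $h$ is continuous and nondecreasing. For $\delta>0$,

$$\Pr\{h(Z)\le h(z_\alpha)-\delta\}<\alpha<\Pr\{h(Z)<h(z_\alpha)+\delta\}.$$

Taking $q=A+B(h(z_\alpha)\mp\delta)$ in the two inequalities gives

$$\frac{-\log\beta(\alpha)-A}{B}\to h(z_\alpha). \tag{3}$$

For $h\in\mathcal H$ we have $h(z_\alpha)=E[h(z_\alpha)-h(Z)]\in[-c_-(\alpha),c_+(\alpha)]$. The upper end is attained by the centered version of $\min(z,z_\alpha)$, which is concave. The lower end is attained by the centered version of $\max(z,z_\alpha)$. Convex combinations give the values between. Now apply Theorem 4.1. □

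**Remark:** A normal limit with variance $s^2$ would give the coefficient $z_\alpha$, which is negative at the usual levels. In contrast, $c_+(\alpha)>0$ for all $\alpha$. Thus, however small the level, there is a prior for which the Bayes test improves on $e^{-D}$ by a factor $e^{-c\sqrt D}$, with $c>0$, at infinitely many sample sizes.

### B. *Universal Source Coding.*

For a discrete source, the pointwise redundancy of a code is its length, in nats, minus $\log1/p(X^n)$. For the Shannon code based on $M_n$, this lies between $F$ and $F+\log2$. The next result gives the margin above $D$ needed to contain it with probability $\alpha$.

**Proposition 3.B:** Under assumptions 1 and 2, if $c>c_+(\alpha)$, the pointwise redundancy is at most $D+cs$ with probability eventually greater than $\alpha$. If $c<c_+(\alpha)$, then for every fixed $\varepsilon$ there is a sequence of finite alphabet problems, satisfying both assumptions, for which this probability is eventually less than $\alpha$.

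**Proof:** If $c>c_+(\alpha)$, every $h\in\mathcal H$ has $\Pr\{h(Z)<c\}\ge\Phi(z_\alpha+c-c_+(\alpha))>\alpha$. Apply Theorem 4.1(ii). If $c<c_+(\alpha)$, apply Theorem 4.1(iii) to the centered version of $\min(z,z_\alpha)$. Finitely many step densities define a problem on a finite alphabet. □

## 4. Conditions and the Main Result

**Assumption 1:** For every $\theta$ and $x$, $p_\theta(x)\ge\varepsilon p(x)$.

This holds when $P$ is uniform and the alternatives are uniformly bounded below. It also holds for all contamination alternatives $(1-\eta)P+\eta Q$ with $\eta\le1-\varepsilon$. No upper bound or smoothness is required. Since $L\ge\varepsilon^n$ and $EL\le1$, all moments of $F$ are finite.

**Assumption 2:** Along the sequence of problems, $\varepsilon D\to\infty$.

This implies $D\to\infty$, $s\to\infty$ and $s/D\to0$. For a fixed prior and a fixed $\varepsilon$, it says only that $D(P^n\|M_n)\to\infty$.

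**Theorem 4.1:**

(i) Under assumption 1, $\operatorname{Var}F\le2D/\varepsilon$.

(ii) Under assumptions 1 and 2, every subsequence has a further subsequence along which

$$\frac{F-D}{\sqrt{2D/\varepsilon}}\to h(Z)\quad\text{in law} \tag{4}$$

for some $h\in\mathcal H$.

(iii) For each $h\in\mathcal H$, (4) holds along some sequence satisfying assumptions 1 and 2, in which $P$ is uniform on $[0,1]$, each prior is supported on finitely many step densities, and $\varepsilon\to0$. If $h$ is concave, $\varepsilon$ may instead be any fixed number in $(0,1)$.

(iv) For each $\varepsilon\in(0,1)$ there is a single prior, satisfying assumption 1 and $D(P^n\|M_n)\to\infty$, such that for every concave $h\in\mathcal H$, (4) holds along some sequence of sample sizes.

**Proof:** See section 6.

**Remark 1:** The choice $h(z)=z$ shows that the constant in (i) is best possible for every $\varepsilon$. Smooth parametric families which satisfy assumption 1 and the conditions of [6] have $h=0$, because their chi-square fluctuations vanish on the scale $s$.

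**Remark 2:** For a fixed $\varepsilon$ we have not determined which nonconcave $h$ occur. So for a fixed $\varepsilon$, the best constant on the left of (2) is only shown to lie between $-c_-(\alpha)$ and $\min(z_\alpha,0)$. At $\alpha=0.05$ these numbers are $-1.666$ and $-1.645$.

Assumption 2 cannot be weakened to $D\to\infty$, even for the first order term.

**Proposition 4.2:** Let $\gamma>0$, and define $a$ by $E(Z+a)_+^2=2\gamma$. There is a sequence satisfying assumption 1, with $D\to\infty$ and $\varepsilon D\to\gamma$, such that for every $\alpha$,

$$\frac{-\log\beta(\alpha)}{D}\to\frac{(z_\alpha+a)_+^2}{2\gamma}.$$

**Proof:** See section 6.

## 5. Two Inequalities and a Construction

The first proposition bounds the total effect of changing one observation at a time. Define the convex function

$$\chi(y)=y-1-\log y\quad(y\ge1),\qquad\chi(y)=0\quad(0\le y\le1).$$

**Proposition 5.1:** Let assumption 1 hold. Let $\Psi$ be a bounded, strictly positive function of the sample, put $r=\Psi/L$, and define

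$$y_i(x,x')=\frac{E[L(X^{(x)})\,r(X^{(x')})\mid X^{i-1}]}{\Psi_i(x)}.$$

Then

$$\sum_{i=1}^nE\big[\Psi_i(X_i)\,\chi(y_i(X_i,X_i'))\big]\le\frac1\varepsilon\,E\Big[\Psi\Big(F+\log\frac{\Psi}{E\Psi}\Big)\Big].$$

**Proof:** See appendix A.

Concentrating the weight $\Psi$ near a level set of $F$ gives an inequality of isoperimetric type.

**Proposition 5.2:** Let assumptions 1 and 2 hold, and suppose $(D-F)/s\to Y_\infty$ in law. Let $v$ be twice differentiable, with

$$\delta\le v\le1-\delta,\qquad0<v'\le b,\qquad|v''|\le\kappa v'$$

for some positive constants $\delta,b,\kappa$. Then for every $\eta>0$,

$$\frac{I(Ev(Y_\infty))^2}{Ev'(Y_\infty)+\eta}\le E\,\frac{I(v(Y_\infty))^2}{v'(Y_\infty)+\eta}+Ev'(Y_\infty).$$

**Proof:** See appendix B.

In the examples $P$ is uniform on $[0,1]$. Put $\lambda=\sqrt n$, let $N$ be the number of observations in $A_n=[0,\lambda/n]$, and put $Z_n=(N-\lambda)/\sqrt\lambda$. Then $Z_n\to Z$ in law.

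Call a positive continuous function $\Lambda$ *$\varepsilon$-attainable* if there are priors, one for each large $n$, such that

$$L-\Lambda(Z_n)\to0\quad\text{in probability}.$$

Each prior is required to satisfy assumption 1 and to be supported on finitely many step densities, all different from $p$.

**Proposition 5.3:**

(i) For $\varepsilon\in(0,1)$, $t\ge0$ and real $a$, the function

$$\Lambda_{\varepsilon,t,a}(z)=e^{-tz-t^2/2}\,\Phi\Big(-\frac{a+(1-\varepsilon)z}{\sqrt{\varepsilon(1-\varepsilon)}}\Big)$$

is $\varepsilon$-attainable.

(ii) For $t>0$ and real $z_0$ there are $\varepsilon$-attainable functions $\Lambda^*_{\varepsilon,t,z_0}$ such that, for every $z$,

$$\lim_{\varepsilon\to0}\,-\varepsilon\log\Lambda^*_{\varepsilon,t,z_0}(z)=\tfrac12\big(t+(z-z_0)_+\big)^2.$$

**Proof:** See appendix C.

## 6. Proof of the Main Theorem

*Part (i).* Take $\Psi=1$ in Proposition 5.1. Jensen's inequality gives $\log y_i(x,x')\ge G_i(x)-G_i(x')$, and $\chi(e^u)\ge u_+^2/2$. By orthogonality of martingale differences,

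$$\operatorname{Var}G=\sum_iE\big(G_i(X_i)-G_i(X_i')\big)_+^2\le2\sum_iE\chi(y_i(X_i,X_i'))\le\frac{2D}\varepsilon .$$

*Part (ii).* By (i), $(D-F)/s$ has mean zero and variance at most one. So every subsequence has a further subsequence with a limit $Y_\infty$, and $EY_\infty=0$. Let $Q$ be the distribution function of $Y_\infty$.

Let $\sigma(y)=1/(1+e^{-y})$. For $c>0$ and real $t$, apply Proposition 5.2 to

$$v(y)=\delta+(1-2\delta)\,\sigma\big((y-t)/c\big).$$

Let $\delta\to0$, and then $\eta\to0$. Since $I(\sigma)^2\le\sigma(1-\sigma)=\sigma'$, the first term on the right is at most $c$ in the limit. Thus $Q_c(t)=1-E\sigma((Y_\infty-t)/c)$ satisfies $I(Q_c)^2\le Q_c'(Q_c'+c)$. It follows that $Q_c'\ge I(Q_c)-c/2$, or

$$\frac d{dt}\Phi^{-1}(Q_c(t))\ge1-\frac c{2I(Q_c(t))}.$$

Let $t_1<t_2$ be continuity points of $Q$ with $0<Q(t_1)\le Q(t_2)<1$. As $c\to0$ we have $Q_c(t_j)\to Q(t_j)$, so $I(Q_c)$ stays bounded away from zero on $[t_1,t_2]$. Integration gives

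$$\Phi^{-1}(Q(t_2))-\Phi^{-1}(Q(t_1))\ge t_2-t_1. \tag{5}$$

Put $g(z)=\inf\{t:Q(t)\ge\Phi(z)\}$, so that $Y_\infty$ has the law of $g(Z)$. If $g(z_1)<t_1<t_2<g(z_2)$, with $t_1,t_2$ continuity points, then $\Phi(z_1)\le Q(t_1)\le Q(t_2)<\Phi(z_2)$. By (5), $t_2-t_1\le z_2-z_1$. Hence $g$ has Lipschitz constant at most one, and (4) holds with $h(z)=-g(-z)$.

*Convergence of means.* In the examples it will suffice to prove convergence in law, because of the following fact:

$$\text{if } V\to V_\infty\text{ in law and }\operatorname{Var}V\le C(1+|EV|),\text{ then }EV\to EV_\infty. \tag{6}$$

Indeed, a mean is within one standard deviation of any median. So the means are bounded, the second moments are bounded, and the sequence is uniformly integrable.

Suppose now that assumption 1 holds, that $t\to\infty$, and that

$$V=\frac\varepsilon tF-\frac t2\to k(Z)\quad\text{in law} \tag{7}$$

for a Lipschitz function $k$. By (i), $\operatorname{Var}V\le2\varepsilon D/t^2=1+2EV/t$, so (6) applies. Hence $\varepsilon D\sim t^2/2$ and $s\sim t/\varepsilon$. Assumption 2 therefore holds, and so does (4), with $h=k-Ek(Z)$.

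*Part (iii).* First let

$$k(z)=\min_{j\le J}\,[c_j+(z-z_j)_+],\qquad c_j>0,$$

and consider

$$\Lambda=\sum_{j\le J}e^{-tc_j/\varepsilon}\,\Lambda^*_{\varepsilon,t,z_j}.$$

For small $\varepsilon$ the weights sum to less than one. Mix the priors of Proposition 5.3(ii) with these weights, and put the remaining mass on a step density $p_*\ne p$ with $p_*\ge\varepsilon p$, not depending on $n$. The likelihood ratio of $p_*$ tends to zero in probability, so $\Lambda$ is $\varepsilon$-attainable. Thus $F\to-\log\Lambda(Z)$ in law as $n\to\infty$.

As $\varepsilon\to0$,

$$-\frac\varepsilon t\log\Lambda(z)-\frac t2\to\min_j\Big[c_j+(z-z_j)_++\frac{(z-z_j)_+^2}{2t}\Big],$$

and the right side tends to $k(z)$ as $t\to\infty$. Convergence in law is metrizable, so a diagonal choice of $t$, $\varepsilon$ and $n$ gives (7).

Every $h\in\mathcal H$ is the infimum of $h(z_0)+(z-z_0)_+$ over rational $z_0$. It is therefore, up to additive constants, a pointwise limit of functions $k$ of the above form. The common Lipschitz bound makes their Gaussian means converge also. A further diagonal choice proves the first assertion of (iii).

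Now fix $\varepsilon$, and let

$$k(z)=\min_{j\le J}\,[c_j+b_jz],\qquad c_j>0,\quad0<b_j\le1. \tag{8}$$

The normal tail estimate gives, for fixed $z$ and $t\to\infty$,

$$-\log\Lambda_{\varepsilon,t,(1-\varepsilon)t}(z)=\frac{t^2}{2\varepsilon}+\frac{tz}\varepsilon+O(\log t).$$

Put

$$\Lambda=\sum_{j\le J}\exp\Big\{-\frac{(1-b_j^2)t^2}{2\varepsilon}-\frac{c_jt}\varepsilon\Big\}\,\Lambda_{\varepsilon,\,b_jt,\,(1-\varepsilon)b_jt}. \tag{9}$$

As $t\to\infty$, the total weight tends to zero, and $-(\varepsilon/t)\log\Lambda(z)-t/2\to k(z)$. As before, this yields (7). Up to additive constants, each concave $h\in\mathcal H$ is a pointwise limit of functions (8) with rational coefficients. This completes (iii).

*Part (iv).* List the functions (8) with rational coefficients as $k_1,k_2,\dots$, each appearing infinitely often. Put $\delta_0=1$ and $n_0=0$. At stage $j$, make the following choices in order.

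1. Choose $t_j\ge j$ so that the function $\Lambda_j$, given by (9) for $k_j$ and $t_j$, has total weight at most $2^{-j}\delta_{j-1}$.

2. Choose $0<\delta_j\le\delta_{j-1}$ with $\Pr\{\Lambda_j(Z)\le j\delta_j\}<1/j$.

3. Choose $n_j>n_{j-1}$ large, and let $W_j$ be the weighted sum of the priors corresponding to (9) at sample size $n_j$. We require the inequality in step 2 to hold with $Z_{n_j}$ in place of $Z$, and the laws of $\log\Lambda_j(Z_{n_j})$ and $\log\Lambda_j(Z)$ to be within Lévy distance $1/j$. We also require two events to have probability at least $1-1/j$. The first is that the contribution of $W_j$ to $L$ is within $\delta_j$ of $\Lambda_j(Z_{n_j})$. The second is that the likelihood ratios of $p_*$ and of the finitely many densities used at earlier stages sum to at most $\delta_j$.

Let the prior be $\sum_jW_j$, with the remaining mass on $p_*$. The stages after $j$ have total mass at most $2^{-j}\delta_j$. By Markov's inequality, they contribute more than $\delta_j$ to $L$ with probability at most $2^{-j}$. Hence, at the sample sizes $n_j$, $L/\Lambda_j(Z_{n_j})\to1$ in probability.

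So (7) holds along the stages at which $k_j$ equals any given $k$ in the list. The set of subsequential limit laws is closed, and therefore contains the law of $h(Z)$ for every concave $h\in\mathcal H$. Finally, $D(P^n\|M_n)$ is nondecreasing and unbounded, so it tends to infinity. □

**Proof of Proposition 4.2:** As $\varepsilon\to0$, $-\varepsilon\log\Lambda_{\varepsilon,0,a}(z)\to(z+a)_+^2/2$. A diagonal choice gives problems with $\varepsilon\to0$ and $\varepsilon F\to(Z+a)_+^2/2$ in law. By Theorem 4.1(i), $\operatorname{Var}(\varepsilon F)\le2E(\varepsilon F)$, so (6) gives $\varepsilon D\to\gamma$. Apply (3) with $A=0$ and $B=1/\varepsilon$. □

## Appendix A

Here we prove Proposition 5.1. For $a\ge0$ and $b>0$ let $B(a,b)=a\log(a/b)-a+b$. Put $B_*(a,b)=B(a\wedge b,a\vee b)$, with $B_*(0,0)=0$.

**Lemma A.1:** If $R,R'$ are independent copies of a bounded nonnegative random variable with mean $b>0$, then

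$$E\big[B_*(R,R')\,1\{R<R'\}\big]\le EB(R,b).$$

**Proof:** For $0\le a\le a'$, direct integration gives

$$B_*(a,a')=\frac12\int_a^{a'}\frac{(u-a)^2}{u^2}\,du+\frac{(a'-a)^2}{2a'}=\frac12\int_0^\infty(a\wedge u-a'\wedge u)^2\,\frac{du}{u^2}.$$

By symmetry, the left side of the lemma equals

$$\frac12\int_0^\infty\operatorname{Var}(R\wedge u)\,\frac{du}{u^2}\le\frac12\int_0^\infty E(R\wedge u-b\wedge u)^2\,\frac{du}{u^2}=EB_*(R,b).$$

It remains to note that $B_*(a,b)\le B(a,b)$. For $a\le b$ this is an equality. For $w=a/b>1$ it is the inequality $\log w\ge2(w-1)/(w+1)$. □

**Proof of Proposition 5.1:** Set $r=0$ where $p(x^n)=0$. Since $L\ge\varepsilon^n$, the function $r$ is bounded. Define the $P_\theta^n$-martingale

$$r_i^\theta(x^i)=\int r(x^n)\prod_{j>i}P_\theta(dx_j).$$

Fix $i$ and $X^{i-1}$. Write $f_\theta=p_\theta/p$, $\ell_\theta=\prod_{j<i}f_\theta(X_j)$ and $R_\theta(x)=r_i^\theta(X^{i-1},x)$. Almost surely, $R_\theta(x)>0$ for $P$-almost every $x$. Because $r$ vanishes where $p(x^n)=0$, Fubini's theorem gives

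$$E[L(X^{(x)})\,r(X^{(x')})\mid X^{i-1}]=\int\ell_\theta f_\theta(x)R_\theta(x')\,W(d\theta),$$

$$\Psi_i(x)=\int\ell_\theta f_\theta(x)R_\theta(x)\,W(d\theta).$$

Thus $y_i(x,x')$ is the mean of $R_\theta(x')/R_\theta(x)$ under the probability measure proportional to $\ell_\theta f_\theta(x)R_\theta(x)W(d\theta)$. Since $a\chi(a'/a)=B_*(a,a')1\{a<a'\}$, Jensen's inequality gives

$$\Psi_i(x)\chi(y_i(x,x'))\le\int\ell_\theta f_\theta(x)\,B_*(R_\theta(x),R_\theta(x'))\,1\{R_\theta(x)<R_\theta(x')\}\,W(d\theta).$$

Integrate with respect to $P(dx)P(dx')$. We have $f_\theta(x)P(dx)\le P_\theta(dx)$ and, by assumption 1, $P(dx')\le\varepsilon^{-1}P_\theta(dx')$. Lemma A.1, applied under $P_\theta$, bounds the result by

$$\frac1\varepsilon\int\ell_\theta\int B\big(R_\theta(x),r_{i-1}^\theta\big)\,P_\theta(dx)\,W(d\theta).$$

Next integrate over $X^{i-1}$, using $\ell_\theta\,dP^{i-1}\le dP_\theta^{i-1}$. By the martingale property, the $i$th summand in the proposition is at most

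$$\frac1\varepsilon\int E_\theta\big[r_i^\theta\log r_i^\theta-r_{i-1}^\theta\log r_{i-1}^\theta\big]\,W(d\theta).$$

These bounds telescope. Now $\int r\log r\,dM_n=E[\Psi\log r]$ and $\int r_0^\theta\,W(d\theta)=E\Psi$. By convexity of $u\log u$, the sum is at most

$$\varepsilon^{-1}\big(E[\Psi\log r]-E\Psi\log E\Psi\big).$$

Since $\log r=F+\log\Psi$, this is the required bound. □

## Appendix B

Here we prove Proposition 5.2. The lemma is a version of Bobkov's two-point inequality [2] for general laws, with a third moment error.

**Lemma B.1:** For each $\delta>0$ there is a constant $C$ with the following property. Let $S$ take values in $[\delta,1-\delta]$, and let $V\ge\eta>0$ be integrable. Let $S'$ be a copy of $S$ independent of $(S,V)$, and put $\Delta=(S-S')_+$. Then

$$\frac{I(ES)^2}{EV}\le E\,\frac{I(S)^2+\Delta^2}V+\frac C\eta\,E\Delta^3.$$

**Proof:** Constants below depend only on $\delta$. Put $m=ES$ and $\Gamma=E[\Delta^2\mid S]\le1$, so that $E\Gamma=\operatorname{Var}S$. Taylor's theorem and $II''=-1$ give

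$$EI(S)\ge I(m)-\frac{\operatorname{Var}S}{2I(m)}-C\,E|S-m|^3,$$

$$\sqrt{I(S)^2+\Gamma}\ge I(S)+\frac\Gamma{2I(m)}-C\big(\Gamma|S-m|+\Gamma^{3/2}\big).$$

We have $\Gamma|S-m|\le\Gamma^{3/2}+|S-m|^3$. By Jensen's inequality, $E\Gamma^{3/2}\le E\Delta^3$ and $E|S-m|^3\le2E\Delta^3$. Hence

$$I(m)\le E\sqrt{I(S)^2+\Gamma}+C\,E\Delta^3.$$

All terms are bounded. Squaring and applying the Cauchy–Schwarz inequality, we get

$$I(m)^2\le EV\cdot E\,\frac{I(S)^2+\Gamma}V+C\,E\Delta^3.$$

Divide by $EV$. □

**Proof of Proposition 5.2:** We may assume $s\ge12\kappa$ and $b/s\le\delta/2$. Put $Y=(G+D)/s$ and $u(g)=v((g+D)/s)$. Define

$$\psi=v'(Y),\qquad\Psi=u'(G)=\psi/s,\qquad S=u(G)-u'(G).$$

Then $S\in[\delta/2,1-\delta/2]$ and $|u''|\le u'/12$.

We first bound the martingale increments of $S$. Since $u''\le u'$, the function $w\mapsto u(\log w)$ is concave. Its tangent at $e^{g'}$ gives, for real $g,g'$ and $\rho\ge0$,

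$$u(g-\rho)\le u(g')+u'(g')\,(e^{g-\rho-g'}-1).$$

Also $u(g)-u(g-\rho)\le\rho e^{\rho/12}u'(g)$. Combining these with $g=G(X^{(x)})$ and $g'=G(X^{(x')})$, we obtain

$$S(X^{(x)})-S(X^{(x')})\le e^{-\rho}L(X^{(x)})\,r(X^{(x')})+(\rho e^{\rho/12}-1)\,\Psi(X^{(x)}).$$

Average over $X_{i+1},\dots,X_n$, and choose $\rho=(\log y_i(x,x'))_+$. The result is

$$\Delta_i:=\big(S_i(x)-S_i(x')\big)_+\le\Psi_i(x)\,\rho e^{\rho/12}.$$

Jensen's inequality, applied to the integral form of Taylor's remainder, shows that $\chi(y_i)=e^\rho-1-\rho$ is at least $\rho^2e^{\rho/3}/2$, and also at least $\rho^3e^{\rho/4}/6$. Therefore

$$\Delta_i^2\le2\,\Psi_i(x)^2\chi(y_i),\qquad\Delta_i^3\le6\,\Psi_i(x)^3\chi(y_i). \tag{10}$$

Now take $(x,x')=(X_i,X_i')$. Since $D/\varepsilon=s^2/2$, Proposition 5.1 reads

$$\sum_iE[\Psi_i\chi(y_i)]\le\frac{sA}2,\qquad\text{where }A=\frac1DE\Big[\psi\Big(F+\log\frac\psi{E\psi}\Big)\Big].$$

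With (10) and $\Psi=\psi/s\le b/s$, this gives

$$\sum_iE\,\frac{\Delta_i^2}{\psi_i(X_i)}\le A,\qquad\sum_iE\Delta_i^3\le\frac{3b^2A}s. \tag{11}$$

Moreover $F=D-sY$, and $E|Y|\le1$ by Theorem 4.1(i), whose proof used only Proposition 5.1. Also $0\le E[\psi\log(\psi/E\psi)]\le b$. So by assumption 2,

$$|A-E\psi|\le b(s+1)/D\to0.$$

Apply Lemma B.1 conditionally on $X^{i-1}$, to $S_i(X_i)$ and $V=\psi_i(X_i)+\eta$. Take expectations, sum over $i$, and use (11):

$$\frac{I(ES)^2}{E\psi+\eta}\le E\,\frac{I(S)^2}{\psi+\eta}+A+\frac{3Cb^2A}{\eta s}.$$

Finally, $|S-v(Y)|\le b/s\to0$ and $Y\to Y_\infty$ in law. All the functions involved are bounded and continuous, so we may pass to the limit. □

## Appendix C

Here we construct the priors of Proposition 5.3. Limits are taken as $n\to\infty$, with the other parameters fixed. Since $Z_n$ is tight, it is enough to make the estimates uniformly for bounded $Z_n$.

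**Proof of Proposition 5.3(i):** Let $q>3^n$ be prime. Divide $A_n$ into equal intervals labelled by the pairs $(u,v)\in\mathbb F_q^2$. Put

$$\varepsilon_n=\frac\varepsilon{1-t/\sqrt\lambda},\qquad K=\big\lfloor(1-\varepsilon_n)\lambda-a\sqrt\lambda\big\rfloor .$$

For a polynomial $\pi$ over $\mathbb F_q$ of degree less than $K$, define a density equal to $1$ off $A_n$, and equal on $A_n$ to

$$\varepsilon_n+(1-\varepsilon_n)\,q\,1\{v=\pi(u)\}.$$

Give these polynomials the uniform prior.

Call the sample *generic* if its points in $A_n$ have distinct labels $u$, and no $K+1$ of them lie on the graph of such a polynomial. This fails with probability at most $(n^2+2^n)/q$, which tends to zero. For a generic sample, a random $\pi$ passes through $j$ specified points with probability $q^{-j}$ if $j\le K$, and with probability zero otherwise. Expanding the product of the densities shows that the mixture likelihood is

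$$\sum_{j\le K}\binom Nj(1-\varepsilon_n)^j\varepsilon_n^{N-j}=\Phi\Big(-\frac{a+(1-\varepsilon)Z_n}{\sqrt{\varepsilon(1-\varepsilon)}}\Big)+o(1),$$

by the central limit theorem.

Now multiply each density by $1-t/\sqrt\lambda$ on $A_n$, and by $1+t\sqrt\lambda/(n-\lambda)$ off $A_n$. The new functions integrate to one and are at least $\varepsilon$. The likelihood is multiplied by

$$\Big(1-\frac t{\sqrt\lambda}\Big)^N\Big(1+\frac{t\sqrt\lambda}{n-\lambda}\Big)^{n-N}=e^{-tZ_n-t^2/2+o(1)}.$$

This proves (i). □

In this example at least $N-K$ observations must miss the graph, a requirement which becomes more costly as $N$ grows. For (ii) we add a second requirement on nearly the same observations, whose cost hardly depends on $N$. The larger of the two costs then prevails.

**Proof of Proposition 5.3(ii):** Put

$$T=\lceil\log(1/\varepsilon)\rceil+1,\qquad\varepsilon'=\varepsilon(1-1/T),\qquad K=\big\lfloor(1-\varepsilon)\lambda-(t-z_0)\sqrt\lambda\big\rfloor .$$

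Label equal subintervals of $A_n$ by $(u,v,w)\in\mathbb F_q^2\times\{1,\dots,T\}$. For a polynomial $\pi$ of degree less than $K$ and a function $g:\mathbb F_q\to\{1,\dots,T\}$, take the density equal to $1$ off $A_n$, and equal on $A_n$ to

$$\varepsilon+(1-\varepsilon)\,qT\,1\{v=\pi(u),\ w=g(u)\}.$$

Fix a generic sample, and let $U$ count its points in $A_n$ with $w\ne g(u)$. The likelihood averaged over $\pi$ is

$$L_g=\sum_{j\le K}\binom{N-U}j\big((1-\varepsilon)T\big)^j\varepsilon^{N-j}\ \le\ \ell(U):=\varepsilon^U\big(\varepsilon+(1-\varepsilon)T\big)^{N-U}.$$

If $g$ is uniformly random, $U$ is binomial with parameters $N$ and $1-1/T$. Let $\mathbb Q$ be the law under which $(U,V,N-U-V)$ is multinomial with probabilities $(\varepsilon',\varepsilon/T,1-\varepsilon)$. Multiplying out gives, for any set $\mathcal B$ of integers,

$$E_g[L_g;\,U\in\mathcal B]=\mathbb Q(U\in\mathcal B,\ U+V\ge N-K),\qquad E_g[\ell(U);\,U\in\mathcal B]=\mathbb Q(U\in\mathcal B). \tag{12}$$

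Under $\mathbb Q$, the vector $(U-\varepsilon'N,\ U+V-\varepsilon N)/\sqrt\lambda$ tends in law to a nondegenerate centered normal vector $(\zeta_1,\zeta_2)$, with

$$\operatorname{Var}\zeta_1=\varepsilon'(1-\varepsilon'),\qquad\operatorname{Var}\zeta_2=\varepsilon(1-\varepsilon),\qquad\operatorname{Var}(\zeta_2-\zeta_1)\le\varepsilon/T.$$

Write $\log\ell(U)=\nu(\omega N-U)$, where

$$\nu=\log\frac{\varepsilon+(1-\varepsilon)T}\varepsilon,\qquad\omega=\frac{\log(\varepsilon+(1-\varepsilon)T)}\nu .$$

The number $\nu(\omega-\varepsilon')$ is positive, being the Kullback–Leibler number between Bernoulli laws with parameters $1-\varepsilon'$ and $1/T$. Put

$$R=\Big\lceil\exp\big\{\nu\big((\omega-\varepsilon')\lambda-t\sqrt\lambda\big)\big\}\Big\rceil .$$

Then

$$\log\frac{\ell(U)}R=\nu\sqrt\lambda\,\Big[t+(\omega-\varepsilon')Z_n-\frac{U-\varepsilon'N}{\sqrt\lambda}\Big]+o(1). \tag{13}$$

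Draw $g_1,\dots,g_R$ independently and uniformly. Let the prior choose one of them uniformly, together with an independent uniform $\pi$. Then $L=R^{-1}\sum_jL_{g_j}$. With the sample still fixed, divide this sum into three parts according to the value of $\ell$.

1. Since $E_g\ell=1$, the probability that any term has $\ell>R\lambda$ is at most $1/\lambda$.

2. The terms with $R/\lambda<\ell\le R\lambda$ have total mean at most $\mathbb Q(|\log(\ell/R)|\le\log\lambda)$. This tends to zero, by (13) and the central limit theorem.

3. The terms with $\ell\le R/\lambda$ have total variance at most $R^{-1}E_g[\ell^2;\ell\le R/\lambda]\le1/\lambda$. By (12) and (13), their total mean is $\Lambda^*(Z_n)+o(1)$, where

$$\Lambda^*(z)=\Pr\big\{\zeta_1\ge t+(\omega-\varepsilon')z,\ \ \zeta_2\ge t-z_0+(1-\varepsilon)z\big\}.$$

Thus $L-\Lambda^*(Z_n)\to0$ in probability, jointly in the sample and the $g_j$. Averaging $\min(1,|L-\Lambda^*(Z_n)|)$ shows that the same holds for some nonrandom choice of the $g_j$ for each $n$. The function $\Lambda^*$ is positive and continuous, so it is $\varepsilon$-attainable.

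Finally let $\varepsilon\to0$. Then $T\to\infty$ and $0\le\omega\le\log T/\log(1/\varepsilon)\to0$. The larger of the two thresholds in $\Lambda^*(z)$ therefore tends to $k=t+(z-z_0)_+>0$. Both variances are at most $\varepsilon$, so

$$\liminf\,[-\varepsilon\log\Lambda^*(z)]\ge k^2/2.$$

In the other direction, for $\delta>0$ and small $\varepsilon$,

$$\Lambda^*(z)\ge\Pr\{\zeta_2\ge k+2\delta\}-\Pr\{|\zeta_2-\zeta_1|>\delta\}\ge e^{-[(k+2\delta)^2+o(1)]/(2\varepsilon)}-2e^{-\delta^2T/(2\varepsilon)}.$$

The second term is negligible because $T\to\infty$. Letting $\delta\to0$ completes the proof. □
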